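# The limiting shape of finite-horizon flux tubes in balanced spiking circuits with weak threshold jitter

Claude

*Autonomous unpublished manuscript*

## Abstract

Inhibitory spiking circuits divide their phase space into flux tubes, whose walls arise from collisions between the spikes of connected neurons. Tube size has been estimated by assuming Poisson spiking, and tube shape is known from simulations. Here we prove a limit theorem for this geometry. We treat $N$ leaky integrate-and-fire neurons on a fixed random graph of mean degree $K$, with balanced scaling, $K\to\infty$ and $K\le N^{1/4}$. The thresholds carry a frozen jitter, which may vanish like $K^{-1/100}$. A tube consists of the states that produce the same order of connected spikes up to a fixed time horizon.

We first show that, from any initial state of bounded mean voltage, the instantaneous population rate converges in mean square to its balanced value. We then show that a random cross-section of a tube, of any fixed dimension, converges to the zero cell of an isotropic Poisson hyperplane tessellation, jointly at finitely many times along the trajectory. If the horizon is afterwards sent to infinity, the tube radius is exponential with an explicit mean, and the limiting planar section blows up on average $\pi^2/2$ times per membrane time constant. For $K\le(\ln N)^{1/100}$, the neighboring tubes converge to the other cells of the same tessellation.

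**Key words:** *spiking networks, balanced state, flux tubes, asynchronous activity, random tessellations, queues*

---

A neural circuit can use a precise spike sequence as a code word only if nearby states produce the same sequence. How near they must be, and in which directions, is a question about the geometry of its phase space.

For randomly wired inhibitory integrate-and-fire neurons in the balanced state [1], the answer is unusual. Firing is irregular, yet small enough perturbations decay [2–4]. Monteforte and Wolf [5] found that each trajectory lies in a thin region of stability, a *flux tube*, and measured how its radius scales. Puelma Touzel and Wolf [6] traced the walls of the tube to collisions between spikes of connected neurons. Their simulations showed that a planar section is a polygon that shrinks steadily and occasionally expands. They also derived an exponential law for the radius, by treating the network's spikes as a Poisson process independent of the wiring. Flux tubes have since been studied in binary networks [7] and in neurons with smooth spike onset [8].

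Two things have been missing. First, the radius in one direction does not determine the shape of a tube, how it evolves, or how tubes fit together. Second, the Poisson assumption is a strong claim about the dynamics. The collision rate depends on the *square* of the instantaneous population rate, so even rare bursts could change it, and closely related circuits do oscillate [9,10]. Rigorous results exist for kinetic limits of balanced networks [11] and for relaxation in the inhibitory Fokker–Planck equation [12], but they do not resolve single pulses on a fixed random graph.

Here we address both points for the circuit of Ref. [6], with a small frozen threshold jitter added and with tubes defined by spike order up to a finite horizon. We first prove that the circuit is asynchronous, at any coupling strength and firing rate. We then obtain the joint limit law of the tube's cross-sections along a trajectory, and from it their size, shape and blowup statistics. Finally, for very sparse graphs, we identify the limit of the whole local partition. Full proofs are in the Supplementary Notes.

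## Methods

Time is measured in units of the membrane time constant $\tau$. Each connection from $m$ to $n\ne m$ is present ($A_{nm}=1$) independently with probability $p=K/N$. Two neurons are *adjacent* if they are connected in either direction. Between events, $\dot V_n=I-V_n$. A spike resets the neuron to $-1$ and lowers the voltage of each of its targets by $J$. For fixed $I_0,J_0>0$ we set

$$I=\sqrt K I_0,\qquad J=\frac{J_0}{\sqrt K},\qquad \bar\nu=\frac{I_0}{J_0},\qquad d=\frac JI=\frac1{K\bar\nu}.$$

The phase $\varphi_n=-\ln(1-V_n/I)$ grows at unit speed. A pulse adds $d$ to $e^{-\varphi_n}$. A reset sends $\varphi_n$ to $-T_{\rm free}$, where $T_{\rm free}=\ln(1+1/I)$.

Neuron $n$ emits its $j$th spike when $\varphi_n$ reaches $\vartheta_{n,j}$. These thresholds are independent and exponential with rate $h=I/\sigma$. The voltage threshold therefore exceeds $0$ by about $\sigma$, and $\sigma=0$ is the model of Ref. [6]. Threshold noise is a standard model ingredient [13]. Here it is *frozen*: perturbed and unperturbed trajectories use the same thresholds.

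Throughout, $N\to\infty$ and we assume, for a fixed constant $V_0$,

$$K\to\infty,\quad K\le N^{1/4},\quad K^{-1/100}\le\sigma\le1,\quad V_n(0)\le0,\quad \frac1N\sum_n|V_n(0)|\le V_0. \tag{1}$$

The initial state is otherwise arbitrary. It may be synchronous and may depend on the graph, but not on the thresholds or on the directions $\xi_n$ introduced below. The graph is held fixed. The theorems hold along every sequence of graphs with the properties in Supplementary Note 1, which the random graph has with probability tending to one.

Let $\vartheta_n$ be the current threshold of neuron $n$. Its *due time* $D_n(t)=t+\vartheta_n-\varphi_n(t)$ is the time at which it would fire without further input. The neuron $m$ with the smallest due time fires next, with ties broken by index. Then $D_m$ increases by $T_{\rm free}$ plus the next threshold of $m$, and each target $n$ is updated by

$$e^{D_n}\mapsto e^{D_n}+d\,e^{\vartheta_n}e^{D_m}. \tag{2}$$

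To take a random $k$-dimensional cross-section, let $\xi_1,\dots,\xi_N$ be independent standard Gaussian vectors in $\mathbb R^k$. The perturbation $u\in\mathbb R^k$ at time $t$ advances the phases:

$$D_n\mapsto D_n-\epsilon_0\langle u,\xi_n\rangle,\qquad \epsilon_0=\frac1{NK\bar\nu^2}. \tag{3}$$

The *tube section* $\mathcal C_{t,T}$ is the set of $u$ that preserve the order of connected spikes up to the horizon $T$. Precisely, label each spike by its neuron and its ordinal number. Then $u\in\mathcal C_{t,T}$ if every spike that the reference trajectory emits in $(t,T]$ also occurs in the perturbed trajectory, preceded by the same spikes of adjacent neurons. Leaving $\mathcal C_{t,T}$ is the collision event of Ref. [6].

## Asynchrony of the balanced state

Let $\bar\varphi_n$ be the larger of $0$ and the highest phase that neuron $n$ has reached since its last spike. Call $n$ *exposed* if $\varphi_n=\bar\varphi_n$, and let $R(t)$ be the set of exposed neurons. The exponential law has no memory. So, given the past, each exposed neuron fires at rate $h$ and the others cannot fire. The instantaneous population rate is

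$$\nu(t)=h\,|R(t)|/N.$$

A priori it can be as large as $I_0\sqrt K/\sigma$.

**Theorem 1.** *Assume (1). For every fixed $T$ there is a constant $C$ such that, for large $N$,*

$$\mathbb E\int_0^T(\nu(t)-\bar\nu)^2\,dt\le CK^{-1/250}.$$

The rate is not smoothed in time, so the theorem excludes persistent oscillations of fixed amplitude at every frequency.

The proof treats $\bar\varphi_n-\varphi_n$ as the workload of a queue, in the spirit of the ballot methods of Takács [14]. Each pulse is a job, the exposed neurons are the idle servers, and the idle servers generate the arrivals. Two facts cap the rate:

- After many arrivals, almost every server that is idle would also be idle had it started with one more job.
- The servers with this property contribute at most about $\bar\nu$ to the rate. Their contribution, divided by $\bar\nu$, is bounded by the probability that a test queue is busy.

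Balance forces the time average of $\nu$ up to this ceiling, which leaves no room for fluctuations.

## Limit law of the tube cross-section

Let $\Pi$ be a Poisson process of triples $(a,g,\zeta)$. The pairs $(a,g)\in\mathbb R\times(0,\infty)$ have intensity $2\,da\,dg$. The marks $\zeta\in\mathbb R^k$ are independent centered Gaussian vectors with covariance twice the identity. A point represents a near collision at time $a$, with gap $g\epsilon_0$ and sensitivity $\zeta$. Define

$$Z_{t,T}=\big\{u:\ g+e^{-(a-t)}\langle u,\zeta\rangle\ge0\ \text{ for all }(a,g,\zeta)\in\Pi\text{ with }t<a\le T\big\}. \tag{4}$$

In the variable $y=ge^{a-t}$, the hyperplanes in (4) are $\{y+\langle u,\zeta\rangle=0\}$, with intensity

$$2e^{-(a-t)}\,da\,dy. \tag{5}$$

They form a stationary isotropic Poisson hyperplane process. The set $Z_{t,T}$ is its *zero cell*, the cell containing the origin [15].

**Theorem 2.** *Assume (1). Fix $k$ and finitely many pairs $0\le t<T<\infty$. The circuits can be coupled with $\Pi$ so that, for every $\delta\in(0,1)$ and every ball $B$, with probability tending to one,*

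$$(1-\delta)Z_{t,T}\cap B\ \subset\ \mathcal C_{t,T}\cap B\ \subset\ (1+\delta)Z_{t,T}$$

*holds for all of these pairs at once.*

The circuit parameters enter the limit only through the unit $\epsilon_0$. In particular, the limit does not depend on $\sigma$.

For a compact set $U\ni0$, let $W(U)=\mathbb E\sup_{u\in U}\langle u,\xi_1\rangle$ be its Gaussian width. Integrating (5) over the hyperplanes that separate some point of $U$ from the origin gives

$$\lim_{N\to\infty}\mathbb P(U\subset\mathcal C_{t,T})=\exp\!\Big[-2\sqrt2\,\big(1-e^{-(T-t)}\big)W(U)\Big]. \tag{6}$$

This is the probability that a whole family of perturbations yields one spike sequence.

For the segment from $0$ to $u$, $W=|u|/\sqrt{2\pi}$. Ref. [6] measures perturbations by their Euclidean length in the variables $\varphi_n/T_{\rm free}$. There, (3) has length $(1+o(1))|u|J_0/(\sqrt{KN}\bar\nu)$. Let $N\to\infty$ and then $T\to\infty$, and restore $\tau$. The perturbation strength at the first collision is then asymptotically exponential, with scale

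$$\overline{\epsilon^*}=\frac{\sqrt\pi}{2}\,\frac{J_0}{\sqrt{KN}\,\bar\nu\tau}. \tag{7}$$

This proves the scaling predicted in Ref. [6] in the present setting. The factor $\sqrt\pi/2$ is absent from the closed form given there. It is consistent with their product formula once the slope $-2/\sqrt\pi$ of the scaled complementary error function is retained.

## Contraction and blowups along a trajectory

Theorem 2 uses the same section at all times, as the simulations of Ref. [6] do. The limit $Z_t=Z_{t,\infty}$ is stationary in $t$. By (4), it shrinks toward the origin at rate $1/\tau$ without changing shape. When $t$ passes the collision time $a$ of one of its facets, that facet disappears and the cell expands abruptly.

By (5), the remaining lifetimes of the facets are independent exponentials of mean $\tau$, independent of the shape of the cell. The mean rate of blowups is therefore the mean number of facets divided by $\tau$. The isotropic Poisson zero polygon has on average $\pi^2/2$ sides [15]. Hence

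$$\text{mean blowup rate of the limiting planar section}=\frac{\pi^2}{2\tau}. \tag{8}$$

Ref. [6] also asks for a precise link with ergodic theory, and the limit supplies two.

First, $Z_{t,T}$ has the law of $Z_t/(1-e^{-(T-t)})$. Measure the information that the spike order carries about $u$ by $-\mathbb E\ln\operatorname{vol}Z_{t,T}$. A time $s$ after the perturbation, it grows at rate

$$\frac{k}{\tau\,(e^{s/\tau}-1)}.$$

Information production is thus transient.

Second, put $y'=ge^a$ and treat $e^{-a}$ as a birth time. The points of $\Pi$ then become hyperplanes born at a constant rate, and $Z_t$ is $e^{-t}$ times the zero cell of those born before $e^{-t}$. So $(Z_t)$ is the time reversal of the renormalized zero-cell process of Martínez and Nagel, which they proved to be a Bernoulli flow of infinite entropy [16].

## The arrangement of neighboring tubes

Each $u$ has a tube of its own, defined by taking the trajectory perturbed by $u$ at time $0$ as the reference.

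**Theorem 3.** *Assume (1) and $K\le(\ln N)^{1/100}$. Fix $T$ and finitely many points $u_1,u_2,\ldots\in\mathbb R^k$. In the coupling of Theorem 2, the following holds for all $i,j$ with probability tending to one. The point $u_j$ lies in the tube of $u_i$ with horizon $T$ if and only if none of the hyperplanes $\{g+e^{-a}\langle u,\zeta\rangle=0\}$ with $0<a\le T$ separates them.*

In this sense the whole local partition converges to a Poisson hyperplane tessellation.

## Discussion

We have obtained the limit law of a flux tube's cross-sections from the equations of motion, with no assumption on the spike statistics. One Poisson process of near collisions accounts for the polygonal sections, the exponential radius and the alternation of contraction and blowup. The same neurons fire repeatedly through the same synapses, and the proof uses only that the graph spreads its edges evenly.

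The results have three main limits. The jitter can vanish as $K$ grows, but we do not treat $\sigma=0$. The horizon is fixed while $N\to\infty$, and we do not exchange these limits. Finally, our tubes are bounded by collisions, as in the statistical theory of Ref. [6]. We do not prove that every collision starts a lasting divergence, so we do not identify the tubes with basins of attraction.

We expect Theorem 3 to fail for $K\gg\ln N$. The cascade that follows a collision should then be able to cross the network in vanishing time, so that later walls often end on earlier ones. This would resemble the crack tessellations of Nagel and Weiss [17], whose zero cell has the same law as the one in Theorem 2. Determining the partition in that regime remains open.

---

# Supplementary Notes

Constants $C$ may depend on $I_0,J_0,V_0,T,k$ and the ball considered, and $N$ is large. "With high probability" means with probability tending to one. Interspike intervals are at least $T_{\rm free}$, so each neuron fires at most $C\sqrt K$ times.

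## 1. Properties of the graph

Let $e(R,S)$ be the number of connections from $R$ to $S$.

**Lemma 1.** *With high probability the graph has the following properties.*

*(G1) For all sets $R,S$ of neurons and all $\delta\in(0,1]$,*

$$\big|e(R,S)-p|R||S|\big|\le\delta p|R||S|+\frac{13\ln K}{\delta}\Big(|R|+|S|+\frac N{K^2}\Big).$$

*(G2) Each neuron is adjacent to at most $\Delta=K\ln N$ others, and at most $K^2$ pairs are reciprocally connected.*

*(G3) If $K\le(\ln N)^{1/100}$ and $\lambda=2\lceil3\ln N/\ln\ln N\rceil$, there are at most $N^{1.1}$ self-avoiding paths with at most $\lambda+4$ edges, ignoring orientation.*

*Proof.* The variable $X=e(R,S)$ is binomial with mean $p|R||S|-p|R\cap S|$. By Bernstein's inequality, outside an event of probability $2e^{-y}$,

$$|X-\mathbb EX|\le\sqrt{2y\,\mathbb EX}+y\le\delta\,\mathbb EX+2y/\delta\quad\text{for all }\delta\le1.$$

Put $\chi(x)=x\ln(eN/x)$ and $y=3\chi(|R|)+3\chi(|S|)$. There are at most $e^{\chi(x)}$ sets of size $x$, and $\chi(x)\ge\ln(eN)$ for $1\le x\le N$. A union bound and the inequality $\chi(x)\le2x\ln K+N/K^2$ give (G1).

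Binomial tail bounds give (G2). The expected number of paths in (G3) is at most $2N(2K)^{\lambda+4}\le N^{1.06+o(1)}$, so Markov's inequality applies. ∎

Let $f,f'$ be nonnegative vectors with entries at most $C\sqrt K$ and sums at most $CN$. Apply (G1) with $\delta=K^{-1/4}$ to their level sets and integrate over the levels. This gives

$$f^{\mathsf T}Af'=p\,\|f\|_1\|f'\|_1+O(NK^{3/4}\ln K). \tag{S1}$$

Call a neuron *ordinary* if its first $T/T_{\rm free}+2$ thresholds are at most $(\ln K)^2/h$. By Markov's inequality, outside an event of probability $O(K^{-3})$, all but $N/K^2$ neurons are ordinary.

## 2. Comparison with Poisson queues

In Notes 2–4, time is measured in units of $d$. An exposed neuron then fires at rate $\eta=hd=J/\sigma$, where

$$J_0K^{-1/2}\le\eta\le J_0K^{-0.49}.$$

Give a set of neurons the *mass* $\mu(S)=\eta p|S|$. The total mass is $M=\eta K$, and

$$r(t):=\nu(t)/\bar\nu=\mu(R(t)).$$

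The network emits spikes at rate $r/p$. Write $\Lambda(s,t)=\int_s^tr$.

Fix a time $t\le T/d$ and parameters $\ell,L\ge1$ such that

$$\varepsilon:=\ell\sqrt{\eta L}\,\ln K\quad\text{satisfies}\quad\ell\varepsilon\to0. \tag{S2}$$

Set $b=1-2dL$, which tends to one. The *queue* of a neuron has a workload that increases by $b$ at each pulse the neuron receives and decreases at unit speed while positive.

Call the neuron *$(v,x)$-clear* if its queue, started at time $v$ with workload $x$, is empty at time $t$. If it receives $j$ pulses in $(v,t]$, this is equivalent to two conditions:

- $x+jb\le t-v$;
- the *ballot condition*: for each $i\le j$, the $i$th pulse from the end arrives by time $t-ib$.

Regard the realized path of $r$ as a fixed function. Let $q_j(v)$ be the probability that a Poisson process of intensity $r$ on $(v,t]$ has exactly $j$ points and satisfies the ballot condition. Its probability of being $(v,x)$-clear is

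$$\psi_v(x)=\sum_{j:\ x+jb\le t-v}q_j(v).$$

These quantities depend on the future of $r$, and we only use them pathwise. They have three properties.

First, each $q_j$ is continuous, $q_j(v)=0$ for $j\ge1$ and $v\ge t-jb$, and, with $q_{-1}=0$,

$$\dot q_j=r\,(q_j-q_{j-1})\qquad\text{for }v<t-jb. \tag{S3}$$

Second, deleting a point preserves the ballot condition. Its conditional probability given $j$ points is therefore nonincreasing in $j$, and

$$j\,q_j(v)\le\Lambda(v,t)\,q_{j-1}(v). \tag{S4}$$

Third, summing (S3) gives $\partial_v\psi_v(0)=r\,[\psi_v(0)-\psi_v(b)]$. Hence

$$\int_s^tr(v)\,[\psi_v(0)-\psi_v(b)]\,dv=1-\psi_s(0)\le1. \tag{S5}$$

**Lemma 2.** *Fix $s\ge0$ in $[t-L,t]$, and let $x_n\in[0,\infty]$ be determined by the history up to $s$. Put $Y=\eta p\sum_n\psi_s(x_n)$. Outside an event of probability $e^{-N^{1/10}}$, the bound $\Lambda(s,t)\le2\ell$ implies*

$$\big|\mu\{n:\ n\text{ is }(s,x_n)\text{-clear}\}-Y\big|\le C\varepsilon\,(Y+1/L).$$

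*Proof.* Let $w_n^\circ$ be the workload of the queue started from $x_n$ at time $s$. Define

$$z_n(v)=\Big\lfloor\frac{t-v-w^\circ_n(v)}{b}\Big\rfloor,\qquad G_j=\mu\{z_n\ge j\},\qquad S_j=\{z_n=j\},\qquad Y_v=\sum_{j\ge0}q_j(v)G_j(v).$$

Then $Y_s=Y$, and $Y_t$ is the mass of the clear neurons.

For $v\le t-jb$, the mass $G_j$ changes only when neurons of $S_j$ receive a pulse. On this range

$$dG_j=-\rho(S_j)\,dv+d\mathcal M_j,\qquad \rho(S)=\eta^2p\,e(R(v),S),$$

where $\mathcal M_j$ is a martingale.

If $\rho(S_j)$ were equal to $r\mu(S_j)=r(G_j-G_{j+1})$, the drift of $Y_v$ would cancel exactly, by (S3). Property (G1) with $\delta=\sqrt{\eta L}$ bounds the difference:

$$|\rho(S)-r\mu(S)|\le\delta r\mu(S)+\frac{13\,\delta\ln K}{L}\big(r+\mu(S)+1/K\big).$$

Since $\mu(S_j)\le G_j$ and $\sum_jq_j\le1$, the absolute drift of $Y_v$ is at most

$$\Big(\delta r+\frac{13\,\delta\ln K}L\Big)Y_v+\frac{13\,\delta\ln K}L\,(r+1/K).$$

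Over $[s,t]$, the coefficient of $Y_v$ integrates to at most $C\varepsilon$, and the last term to at most $C\varepsilon/L$.

Stop the martingales when $\Lambda(s,\cdot)$ reaches $2\ell$. Their jumps are at most $\eta p\Delta$, and their predictable variations are at most $2\ell\eta^2p\Delta^2$. By (S2), $\ell\le CK^{1/8}$, so $\ell p\Delta^2\le N^{-1/5}$. Freedman's inequality [18] then gives $\sup_v|\mathcal M_j(v)|\le\eta$ for all $j\le L/b$, outside an event of probability $e^{-N^{1/10}}$.

Pathwise integration by parts, with $\sum_j|\dot q_j|\le2r$, now yields

$$\Big|\sum_j\int_s^vq_j\,d\mathcal M_j\Big|\le(1+4\ell)\eta\le C\varepsilon/L.$$

Gronwall's inequality completes the proof. ∎

## 3. The ceiling on the population rate

Call the time $t$ *quiet* if $\Lambda((t-L)_+,t)<\ell$.

**Lemma 3.** *Assume (S2) and fix $t\le T/d$. Outside an event of probability $O(K^{-3})$, either $t$ is quiet or, for all $\omega\in(0,\frac12]$,*

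$$r(t)\le\frac{1+C\ell\varepsilon}{1-\omega}+2Me^{-\omega^2\ell/2}.$$

*Proof.* Let $w_n=(\bar\varphi_n-\varphi_n)/d$, so that $n$ is exposed exactly when $w_n=0$. This quantity decreases at unit speed while positive. A pulse raises it by $d^{-1}\ln(1+de^{\varphi_n})$. A reset sets it to $T_{\rm free}/d\sim1/J$, which exceeds $L$.

Take a deterministic grid of mesh at most $1/M$ in $[(t-L)_+,t]$, including both endpoints. If $t$ is not quiet, some grid point $s$ satisfies $\ell\le\Lambda(s,t)\le2\ell$. A union bound lets us apply Lemma 2 at all grid points at once.

*Step 1: exposed neurons are clear.* A neuron exposed at $t$ has $w_n\le L$ throughout $[s,t]$. So it did not fire in $(s,t]$, and its phase stayed above $-dL$. Each pulse therefore raised $w_n$ by at least $b$. Its queue started from $w_n(s)$ stays below $w_n$, so the neuron is $(s,w_n(s))$-clear.

*Step 2: one more job makes little difference.* Use (S4) for $j\ge(1-\omega)\Lambda(s,t)$ and the lower Poisson tail bound for smaller $j$. This gives

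$$\psi_s(x)\le\frac{\psi_s(x+b)}{1-\omega}+e^{-\omega^2\ell/2}.$$

Let $Q$ be the set of $(s,w_n(s)+b)$-clear neurons. Step 1 and two applications of Lemma 2 yield

$$r(t)\le\frac{1+C\varepsilon}{1-\omega}\,\mu(Q)+2Me^{-\omega^2\ell/2}+C\varepsilon. \tag{S6}$$

*Step 3: the mass of $Q$ is at most $1+C\ell\varepsilon$.* Let $n\in Q$, and let $w_n^\circ$ be the workload of its queue started from $w_n(s)$. This queue is empty at $t$, and it is empty for a total time at least $b$ in $[s,t]$. Consider the last $b$ units of this empty time. At almost every such moment $v$, neuron $n$ is $(v,0)$-clear but not $(v,b)$-clear.

Suppose that $n$ is also ordinary and does not fire in $(s,t]$. The quantity $(w_n-w_n^\circ)_+$ starts at zero and increases only at pulses. Each increase is at most $e^{(\ln K)^2/h}-b\le C\eta(\ln K)^2$, and there are at most $L/b$ pulses. The quantity decreases at unit speed while $w_n^\circ=0<w_n$. Hence $n$ is exposed whenever its queue is empty, except for a total time at most $C\eta L(\ln K)^2\le C\varepsilon$.

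The neurons just excluded have mass at most $C\varepsilon$. Indeed, outside an event of probability $O(K^{-3})$, at most $4\ell/p$ neurons fire in $(s,t]$ and at most $N/K^2$ are not ordinary. Therefore

$$(1-C\varepsilon)\mu(Q)\le C\varepsilon+\int_s^t\mu\{n\in R(v):\ n\text{ is }(v,0)\text{-clear but not }(v,b)\text{-clear}\}\,dv.$$

Apply Lemma 2 from time $v$, with $x_n=\infty$ off $R(v)$. On $R(v)$ take first $x_n=0$ and then $x_n=b$. Subtracting, the integrand is at most

$$r(v)\,[\psi_v(0)-\psi_v(b)]+C\varepsilon\,(r(v)+1/L).$$

By Fubini's theorem and Markov's inequality, the times $v$ at which Lemma 2 fails have measure at most $K^{-2}$, outside an event of probability $O(K^{-3})$. They contribute at most $M/K^2$. Now (S5) gives $\mu(Q)\le1+C\ell\varepsilon$. Inserting this in (S6) proves the lemma. ∎

## 4. Proof of Theorem 1

Let $H=T/d$, which is of order $K$. In any interval of length $L$, the integral of $r$ over the quiet times is at most $\ell$. To see this, apply the definition at quiet times approaching the last one in the interval.

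*Upper bound.* Use Lemma 3 with $\ell=K^{3/40}$, $L=K^{1/10}$ and $\omega=K^{-1/40}$. Then $\ell\varepsilon\le CK^{0.2-0.245}\ln K\le K^{-1/40}$. The non-quiet times, the quiet times and the exceptional events together give

$$\mathbb E\int_0^H(r-1)_+\le CHK^{-1/40}+\ell\,(H/L+1)+CHMK^{-3}\le CK^{39/40}.$$

*Balance.* Let $c_n$ be the number of spikes of neuron $n$ up to the horizon. An ordinary neuron has $V_n\le(\ln K)^2$. Integrating its voltage equation gives

$$J\,(Ac)_n+2(\ln K)^2c_n\ge IT-(1+T)(\ln K)^2-|V_n(0)|.$$

Sum over the ordinary neurons. If $\|c\|_1\le N\bar\nu T$, apply (S1) with $f=\mathbf 1$ and $f'=c$. In either case,

$$\|c\|_1\ge N\bar\nu T-CNK^{-1/4}\ln K$$

outside an event of probability $O(K^{-3})$. Thus $\mathbb E\int_0^Hr=p\,\mathbb E\|c\|_1\ge H-CK^{4/5}$. With the upper bound, this gives

$$\mathbb E\int_0^H|r-1|\le CK^{39/40}. \tag{S7}$$

*Bursts.* Use Lemma 3 again, now with $\ell=8\ln K$, $L=\eta^{-1}(\ln K)^{-7}$ and $\omega=\frac12$. It gives $r\le3$ at non-quiet times, and there $(r-1)^2\le2|r-1|$.

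Cut $[0,H]$ into blocks of length $L$. A quiet time $t\ge L$ has $\int_{t-L}^t|r-1|\ge L/2$. So at most $1+(4/L)\int_0^H|r-1|$ blocks contain a quiet time. In each block, the quiet times contribute at most $M\ell$ to $\int r^2$. Since $M\eta\le CK^{1/50}$, (S7) gives

$$\mathbb E\int_0^H(r-1)^2\le CK^{39/40}+CM\ell\,\big(1+K^{39/40}/L\big)+CHM^2K^{-3}\le CK^{1-1/200}(\ln K)^8.$$

Multiplying by $d\bar\nu^2$ proves the theorem. ∎

## 5. Propagation of a perturbation

We return to the original time unit and fix the perturbation time $t$. Define *virtual* due times $D^u_n(v)$ by applying (3) and then carrying out the updates in the order of the reference trajectory, up to reference time $v$. A reference spike of $n$ at time $v$ has virtual time $D_n^u(v^-)$. By (2),

$$e^{D^u_n(v)-D_n(v)}=\sum_mP_v(n,m)\,e^{-\epsilon_0\langle u,\xi_m\rangle}.$$

Here $P_v$ is a stochastic matrix and $P_t$ is the identity. A pulse from $m$ to $n$ replaces row $n$ by

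$$(1-\alpha)P(n,\cdot)+\alpha P(m,\cdot),\qquad\alpha=\frac{de^{\varphi_n}}{1+de^{\varphi_n}}.$$

Resets leave $P$ unchanged. This averaging is the known source of linear stability [3,5].

Put $\gamma=\epsilon_0\ln N$, so that $\gamma/d\to0$. With high probability $\max_n|\xi_n|\le C\sqrt{\ln N}$. Then, uniformly in $n$, in $v$ and in $u$ from a fixed ball,

$$|D_n^u-D_n|\le\frac\gamma{10},\qquad D_n^u-D_n=-\epsilon_0\sum_mP_v(n,m)\langle u,\xi_m\rangle+o(\epsilon_0). \tag{S8}$$

The next lemma justifies, for most spikes, an approximation made in Ref. [6]. Let $\mathbf e_n$ be the $n$th unit vector.

**Lemma 4.** *For $\delta>0$, let $\mathcal B(v)$ be the set of $n$ with $\|P_{v^-}(n,\cdot)-e^{-(v-t)}\mathbf e_n\|_2>\delta$. Then $\int_t^T\mu(R(v)\cap\mathcal B(v))\,dv\to0$ in probability.*

*Proof.* All estimates hold in probability. A spike count differs from its compensator by a martingale of variance at most $NhT=o(N^2)$. So it suffices to show that only $o(N)$ spikes are fired by neurons while they are in $\mathcal B$. For the same reason, Theorem 1 shows that $[0,v]$ contains $N\bar\nu v+o(N)$ spikes.

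Let $c(v)$ be the vector of spike counts on $[0,v]$. Apply (S1) with $f'=c(v)$, and with $f$ equal to $c(T)$ restricted to the set where $d(Ac(v))_n-v$ has a given sign. This gives

$$\sum_nc_n(T)\,\big|d(Ac(v))_n-v\big|=o(N).$$

Use this on a slowly refining grid of times $v$. By monotonicity, all but $o(N)$ spikes come from *regular* neurons, meaning those with $d(Ac(v))_n=v+o(1)$ uniformly in $v\le T$.

The quantity $X_n(v)=e^{v-\varphi_n(v)}$ starts at or above $1$. It is constant between events, increases by $de^v$ at a pulse, and increases at a reset. For a regular neuron, therefore,

$$X_n(v)=e^v+y_n(v)+o(1),$$

with $y_n$ nonnegative and nondecreasing. Just before a spike, $X_n\le e^v$, so $y_n=o(1)$. Hence $\varphi_n=o(1)$ and $\alpha=d(1+o(1))$ at all earlier times.

At each spike, split the row as

$$P(n,\cdot)=\Big(\prod_{\text{pulses since }t}(1-\alpha)\Big)\mathbf e_n+\text{remainder}.$$

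For a regular neuron the product is $e^{-(v-t)}+o(1)$. The remainder is nonnegative with sum at most one. Its squared norm is therefore at most its largest entry, which we call $\beta$.

For a regular neuron, the remainder is a combination of the rows of the earlier presynaptic spikes, each with weight at most $2d$. No neuron supplies more than $C\sqrt K$ of these spikes. Thus

$$\beta\le CK^{-1/2}+2d\sum_{\text{earlier presynaptic spikes}}\beta.$$

Let $\Gamma(v)$ be the sum of $\beta$ over all spikes in $(t,v]$. Sum the last inequality over the spikes in $(v,v']$, use $\beta\le1$ for neurons that are not regular, and apply (S1). This gives

$$\Gamma(v')-\Gamma(v)\le2(v'-v)\,\Gamma(v')+o(N).$$

Finitely many steps of length $1/5$ give $\Gamma(T)=o(N)$, which proves the lemma. ∎

## 6. Near collisions and the walls of the tube

Extend the trajectory to $[-2\gamma,0]$ by free motion, and follow it until $T+1$. Between events, $D_n(v)-v$ falls at unit speed. Moreover,

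$$D_n(v)-v\ge d/2\quad\text{immediately after a pulse or a reset.} \tag{S9}$$

For a pulse, either $\varphi_n\le-d/2$ beforehand, or the pulse lowers the phase by $\ln(1+de^{\varphi_n})\ge d/2$.

Neuron $n$ makes an *approach* when $D_n(v)-v$ falls to $\gamma$. It then fires a time $\gamma$ later, unless a pulse interrupts it. The first approach to each threshold is an *alert*, and later ones are *returns*. A *close pair* consists of two approaches by adjacent neurons at most $\gamma$ apart. Every interruption comes from a close pair.

An alert reveals the current threshold. In the filtration generated by the alerts, the trajectory is thus known a time $\gamma$ in advance. Let $R'(v)$ be the set of neurons that have had no alert since their last spike, and whose phase is at least $-\gamma$ and at its maximum since that spike. By lack of memory, neuron $n$ has alerts with intensity $h\,\mathbf 1\{n\in R'(v)\}$.

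In particular, the alerts can be realized as a subset of independent Poisson processes of rate $h$. The error terms below are all $O(\kappa)$ or smaller, where

$$\kappa:=N\Delta^3h^4\gamma^2\le CK^{3.04}(\ln N)^5/N\to0.$$

**Lemma 5.** *With high probability:*

*(a) every close pair consists of two alerts;*

*(b) distinct close pairs involve neither common nor adjacent neurons;*

*(c) no close pair occurs within $5\gamma$ of any of finitely many prescribed times.*

*Proof.* First consider close pairs of alerts. By the Poisson domination, their expected number is at most $CN\Delta h^2\gamma$. The expected number violating (b) is at most $CN\Delta^2h^3\gamma^2+C\kappa$, where the first term counts pairs that share an alert. The expected number violating (c) is at most $CN\Delta h^2\gamma^2$. Both are $O(\kappa)$.

Next let $n$ belong to a close pair of alerts. Consider later alerts of a neighbor of $n$ that fall within $2\gamma$ of an already revealed value of $D_n$. This condition is predictable, and $D_n$ takes at most $C\Delta\sqrt K$ values. Summed over $n$, the expected number of such alerts is at most

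$$CN\Delta h^2\gamma\cdot\Delta h\cdot\gamma\Delta\sqrt K=O(\kappa).$$

Assume that none of these events occurs, and take the first close pair containing a return, say of $n$. The previous approach of $n$ was interrupted. By (S9), this happened in an earlier close pair, which must consist of alerts.

If the partner of the return is an alert, it is of the kind just excluded, because by (S9) the relevant value of $D_n$ had already been revealed. If the partner is a return, its neuron was interrupted in another close pair of alerts, since only the later member of a pair can be interrupted by the other. This contradicts (b). So (a) holds. ∎

Say that $u$ *reverses* a close pair if the virtual due times of its two approaches are in the opposite order to the reference ones.

**Lemma 6.** *Suppose that (S8) and the conclusions of Lemma 5 hold, with $t$ and $T$ among the prescribed times. Then $u\in\mathcal C_{t,T}$ if and only if $u$ reverses no close pair in $(t,T]$.*

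*Proof.* Feed a neuron $n$ the virtual spikes of its presynaptic neurons. It fires exactly at its own virtual times as long as each pulse, of reference time $v$, arrives

1. before $D_n^u(v^-)$, and
2. after the virtual time of the last spike that $n$ emitted before $v$.

Indeed, condition 1 and induction over the pulses of an interspike interval show that each intermediate due time is postponed before it is reached. By condition 2, no later pulse postpones the final one. By (2), the order of the pulses within the interval does not affect the result.

By (S8), either condition can fail only if the two reference times are within $\gamma/5$. So it can fail only at a reversed close pair.

If no pair in $(t,T]$ is reversed, then by (c) the virtual spike trains solve the dynamics up to time $T+\gamma$. They are therefore the perturbed trajectory. Spikes of adjacent neurons keep their order, and $u\in\mathcal C_{t,T}$.

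Otherwise, take the reversed pair whose second neuron has the earliest virtual due time. Until that time, the perturbed trajectory is the virtual one. By (b) and (S9), no third neuron interferes with the pair, so the second neuron now fires before the first. In the reference trajectory the first neuron fired first, at a time in $(t,T]$. Hence $u\notin\mathcal C_{t,T}$. ∎

## 7. Proof of Theorem 2

Let $T$ be the largest horizon. Describe a close pair of alerts by its first neuron $n$, its second neuron $m$, the time $a$ of the first alert, and the gap $g\epsilon_0$, where $g\le\ln N$.

*The compensator.* Let $f\ge0$ be bounded and integrable, and let $F(a,n,m)\in[0,1]$ be predictable. Count each pair with weight $f(g)F(a,n,m)$ at the moment of its second alert. We claim that, up to an error tending to zero in probability, the compensator of this count at time $v$ is

$$\Big(\int_0^{\ln N}f\Big)\,\epsilon_0h^2\int_0^v\ \sum_{\substack{n,m\in R(a)\\ \text{adjacent}}}F(a,n,m)\,da. \tag{S10}$$

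An alert of $n$ at time $a$ contributes

$$h\epsilon_0\int_0^{\ln N}f(g)\sum_{m\text{ adjacent to }n}F(a,n,m)\,\mathbf 1\{m\in R'(a+g\epsilon_0)\}\,dg,$$

which is at most $Ch\gamma\Delta$. Alerts within $2\gamma$ of $0$ or $v$ therefore contribute $O(\kappa)$ in expectation. For the others we make three replacements.

First, replace $R'(a+g\epsilon_0)$ by $R'(a^-)$. This costs at most $Ch\gamma$ for each neighbor $m$ whose membership changes in $[a,a+\gamma)$. A change due to an alert of $m$ is a close pair, and these cost $O(\kappa)$ in total. Any other change is due to a pulse or to $m$ reaching its maximum or the level $-\gamma$, and so is known before $a$. For each $m$, this concerns a set of times $a$ of measure at most $C\gamma\Delta\sqrt K$. The expected cost is at most $CN\Delta^2h^2\gamma^2\sqrt K=O(\kappa)$.

Second, replace the sum over alerts by its own compensator. The difference is a martingale of variance at most $CNh(h\gamma\Delta)^2=O(\kappa)$.

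Third, replace $R'$ by $R$. For each neuron, the two memberships differ for a time at most $2\gamma$ per interspike interval. The cost is at most $CN\Delta h^2\gamma^2\sqrt K=O(\kappa)$. This proves (S10).

For any $S\subset R(a)$, properties (G1) and (G2), with $\delta=\sqrt\eta$, give

$$\epsilon_0h^2\,\#\{(n,m)\in S\times R(a):\ n,m\text{ adjacent}\}=2\mu(S)\,r+o(1)(1+r^2). \tag{S11}$$

*Poisson limit.* Take $F=1$ and $S=R(a)$. By Theorem 1, the compensator converges in probability to $2v\int_0^\infty f$.

A counting process whose compensator converges in probability to a continuous deterministic function converges to the corresponding Poisson process [19]. Alerts that complete several pairs at once have expected number $O(\kappa)$, counted with multiplicity, and can be discarded. So the number of points $(a,g)$ in any finite union of bounded rectangles converges to a Poisson variable with mean twice the area. Since the limiting point process is simple, the points $(a,g)$ converge to a Poisson process of intensity $2\,da\,dg$ [20].

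*The marks.* Fix a cutoff $g_0$ and a perturbation time $t$. Let $f=\mathbf 1_{[0,g_0]}$, and let $F$ indicate that $a>t$ and that $n$ or $m$ lies in $\mathcal B(a)$. By (S10) and (S11), the compensator is at most

$$C\int_t^T\mu(R\cap\mathcal B)\,da+C\int_t^Tr\,|r-1|\,da+o(1).$$

This tends to zero by Lemma 4 and Theorem 1. So, with high probability, no pair with $g\le g_0$ involves a neuron of $\mathcal B$.

By Lemma 5 and (S9), neither neuron of a pair receives a pulse between $a$ and the first due time. By (S8), the virtual gap divided by $\epsilon_0$ is therefore

$$g+\langle u,\zeta^N\rangle+o(1),\qquad\zeta^N=\sum_i\big(P_a(n,i)-P_a(m,i)\big)\xi_i.$$

The $\xi_i$ are independent of the reference trajectory, and $\delta$ in Lemma 4 is arbitrary. Hence, for the pairs with $g\le g_0$,

$$\zeta^N-e^{-(a-t)}(\xi_n-\xi_m)\to0\quad\text{in probability.}$$

Distinct pairs use distinct neurons. So the vectors $\xi_n-\xi_m$ are independent Gaussian marks with covariance twice the identity. They are the same for every perturbation time $t$.

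*Large gaps.* Given the trajectory, each $\zeta^N$ is Gaussian with covariance at most twice the identity. The probability that some $u$ in a fixed ball reverses a pair of gap $g$ is thus at most $Ce^{-g}$.

The sum of $e^{-g}$ over the pairs with $g>g_0$ has a compensator converging to $2Te^{-g_0}$. By Lenglart's inequality, the probability that any such pair matters tends to zero as $N\to\infty$ and then $g_0\to\infty$. The same holds for the points of $\Pi$.

By Skorokhod representation, we may couple the marked points so that they converge to those of $\Pi$. Lemma 6 then describes $\mathcal C_{t,T}$ within the ball by finitely many inequalities. These converge uniformly to the inequalities in (4), each of which has $g>0$. This gives the two inclusions. ∎

## 8. Proof of Theorem 3

Condition on the $\xi_n$, and assume that (S8) holds for all $u_i$ and all differences $u_i-u_j$. Each $u_i$ gives an initial state that is independent of the thresholds and has phases at most $\gamma/10$. Lemma 5 used only (G2) and the bound $h$ on the alert intensity. So Lemmas 5 and 6 apply with any of these trajectories as the reference.

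By (G3), in each trajectory the expected number of instances of two disjoint close pairs of alerts within graph distance $\lambda+2$ is at most $CN^{1.1}(h^2\gamma)^2$, which tends to zero. We may therefore assume that, in each trajectory, distinct close pairs are more than $\lambda+2$ apart.

*The effect of a collision stays local.* Fix $i$. Say that a neuron *deviates* when its spike train under $u_i$ first differs from its virtual one. At that moment it has an actual spike or a virtual spike.

By the proof of Lemma 6, a neuron can deviate only after a presynaptic neuron has deviated, or at a reversed close pair. Tracing back from any deviation gives a self-avoiding path that starts at a reversed pair and has increasing deviation times.

Suppose such a path has $\lambda$ neurons. Then either $\lambda/2$ of them have spikes in increasing order under $u_i$, or $\lambda/2$ of them have reference spikes in increasing order up to errors of size $\gamma$. In each trajectory the spikes are dominated by independent Poisson processes of rate $h$. The probability that such a path exists is therefore at most

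$$N^{1.1}\,2^{\lambda+1}\,\frac{(Ch)^{\lambda/2}}{(\lambda/2)!}\le N^{1.1+0.02-3+o(1)}\to0.$$

So, with high probability, every deviation lies within distance $\lambda$ of the reversed pair from which it started.

*Separated points lie in different tubes.* Consider a reference close pair. Deviations that start at other pairs reach neither its neurons nor their presynaptic neurons. Under each $u_i$, the neuron with the earlier virtual due time therefore fires first. If $u_i$ and $u_j$ give opposite virtual orders at some reference pair in $(0,T]$, then $u_j$ is not in the tube of $u_i$.

*There are no other walls.* Suppose that $u_j$ is not in the tube of $u_i$. By the proof of Lemma 6, trajectory $u_i$ has a close pair, with due times at most $\gamma/5$ apart, whose second neuron fires first under $u_j$. We show that this is also a close pair of the unperturbed reference trajectory.

Every reference pair reversed by $u_i$ is a close pair of trajectory $u_i$, because its virtual due times are at most $\gamma/5$ apart. If our pair is one of these, we are done.

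Otherwise it is more than $\lambda+2$ away from all of them. Then neither its neurons nor their presynaptic neurons deviate, so its two due times are virtual due times. Let $D$ be the earlier one. By (S9) and Lemma 5, neither neuron receives a pulse in $(D-d/4,D)$. By (S8), in the reference trajectory both neurons are within $\gamma$ of being due at time $D-\gamma/5$. So they form a reference close pair.

Hence $u_j$ lies in the tube of $u_i$ exactly when the two points give the same virtual order at every reference close pair in $(0,T]$. By Note 7, with high probability these orders are the signs of $g+e^{-a}\langle u,\zeta\rangle$ at $u_i$ and $u_j$, because fixed points almost surely lie on none of the limiting hyperplanes. ∎
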